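\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\def\x{{\bf x}}
\def\A{{\bf A}}
\def\I{{\bf I}}
\def\bvec{{\bf b}}
\def\vvec{{\bf v}}
\def\evec{{\bf e}}
\def\Rset{\mathbb R}
\def\thetabf{{\boldsymbol\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{A Short Proof of the Regret Bound for Hypothesis Transfer in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Hypothesis Transfer in Bandits}
\institute{}
\maketitle

\begin{abstract}
We consider the weighted LinUCB algorithm of Bilaj, Dhouib and Maghsudi, which follows either a pretrained source model or its own estimate, whichever has the smaller confidence radius. Their main theorem bounds its regret by the classic LinUCB bound minus an explicit gain from the source. We give a short, self-contained proof with the same constants, in which the horizon is never split into a source phase and a target phase. The regret is at most three quarters of the smaller of the two single-model bounds, and the theorem then follows from $1-t+t^2\geq 3/4$. With the time indexing of the original proof, the argument covers every regularization parameter $\lambda>0$. With the indexing of the original pseudocode it covers every $\lambda\geq4/9$, and a two-armed example shows that some lower bound on $\lambda$ is then necessary.

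\keywords{Multi-Armed Bandits \and Linear Reward Models \and Transfer Learning \and Regret Analysis.}
\end{abstract}

\section{Introduction}
In a \emph{linear bandit}, a player repeatedly selects an arm and receives a noisy reward whose mean is an unknown linear function of the arm's context vector. The LinUCB algorithm adds to each estimated reward an exploration term proportional to a confidence radius, and its regret bound is proportional to the same radius \cite{abbasi,dani}. A model trained on a related task may have a smaller radius during the early rounds, and can therefore save exploration.

Bilaj, Dhouib and Maghsudi \cite{bilaj} quantify this saving in their Theorem~1. Their proof imports four lemmas from \cite{abbasi}, estimates the time at which the source is abandoned by solving a quadratic equation and bounding its root, and then separates the rounds before and after that time.

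In this work, we prove the theorem by looking only at the two radii at the final round. One application of the Cauchy--Schwarz inequality to the whole horizon gives a stronger regret bound, and a scalar inequality compares it with the stated one. The quadratic equation is replaced by the sum of two linear inequalities. None of the four lemmas is assumed: beyond calculus and linear algebra, we only use Ville's maximal inequality. The argument also avoids a step of the original proof in which two upper bounds are subtracted.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the setting. The results are stated in Section~\ref{sec:weighted} and carried over to several sources in Section~\ref{sec:multi}. The complete proof of the main theorem is Appendix~\ref{app:main}.

\section{Related Work}\label{sec:related}
Two lines of work are relevant: one supplies the statement, and the other supplies the standard parts of the proof.

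\subsubsection{Transfer for Bandits}
The algorithm and the theorem are due to \cite{bilaj}, whose weighting scheme builds on online transfer learning \cite{zhao}. We know of no other proof of this theorem. From \cite{bilaj} we keep the source radius and the use of $\log(1+u)\geq 2u/(2+u)$ to compare the two radii. Taking the better of an online and an offline-informed confidence bound also underlies MIN-UCB \cite{cheung} and its linear contextual version \cite{han}, whose regret bound is a minimum of two terms, as ours is. Those results concern different algorithms. What we add is the reduction of the two-phase bound of \cite{bilaj} to such a minimum with the constant $3/4$, and a short derivation of that constant.

\subsubsection{Analysis of LinUCB}
Combining optimism, the trivial bound on the immediate regret and a telescoping log-determinant is standard \cite{abbasi,dani,lattimore}. The confidence set of \cite{abbasi} comes from the method of mixtures \cite{pena,robbins}, with noise and regularization bias treated separately. A single Gaussian integral handles both at once, as shown by Flynn et al.\ \cite{flynn} and Kirschner et al.\ \cite{kirschner}. Our Lemma~\ref{lem:conf} is this known argument, written out in full.

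\section{Problem Formulation}\label{sec:problem}
We work in the setting of \cite{bilaj}. Each arm $a\in\mathcal A$ has a context $\x_a\in\Rset^d$ with $\norm{\x_a}\leq1$. In round $k\geq1$ the player pulls $a_k$ and observes $r(k)=\x_k^T\thetabf^*+\epsilon_k$, where $\x_k:=\x_{a_k}$. For some filtration $(\mathcal F_k)$, the vector $\x_k$ is $\mathcal F_{k-1}$-measurable and $\epsilon_k$ is $\mathcal F_k$-measurable. The noise is subgaussian, normalized as in the confidence radii of \cite{bilaj}:
\begin{equation}\label{eq:noise}
\mathbb E\big[e^{s\epsilon_k}\mid\mathcal F_{k-1}\big]\leq e^{s^2/2}\qquad\text{for all }s\in\Rset.
\end{equation}
A source parameter $\thetabf_S$ is given, and $\norm{\thetabf^*},\norm{\thetabf_S}\leq1$, so that $U:=\norm{\thetabf_S-\thetabf^*}\leq2$. We write $\norm{\x}_\A=\sqrt{\x^T\A\x}$. For $k\geq0$, the target model is the ridge estimate
\[
\hat\thetabf_T(k)=\A^{-1}(k)\sum_{i=1}^k r(i)\x_i,\qquad \A(k)=\lambda\I+\sum_{i=1}^k\x_i\x_i^T,\qquad\lambda>0.
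\]
The pseudo-regret is
\[
R(n)=\sum_{k=1}^n\rho_k,\qquad \rho_k=\max_{a\in\mathcal A}\x_a^T\thetabf^*-\x_k^T\thetabf^*\in[0,2].
\]

\section{Weighted Linear Bandits}\label{sec:weighted}
Let $L(k)=d\log\big(1+\frac{k}{d\lambda}\big)$ and $\delta\in(0,1)$. The radii used in the proof of \cite[Theorem~1]{bilaj} are
\[
\gamma_S(k)=U\sqrt{\lambda+k},\qquad \gamma_T(k)=\sqrt\lambda+\sqrt{L(k)+\log(1/\delta^2)}.
\]
Both are nondecreasing in $k$. With $B(k)=\sqrt{8kL(k)}$, we associate to them
\[
R_S(k)=\gamma_S(k)B(k),\qquad R_T(k)=\gamma_T(k)B(k).
\]
Here $R_T$ is the classic LinUCB bound, in the form given by Lemmas~3 and~4 of \cite{bilaj}. Remark~\ref{rem:variants} covers the looser form stated in \cite{abbasi}, as well as data-dependent radii.

\subsection{Hard Update Strategy}
The hard update puts all the weight on the model with the smaller radius. Thus $\hat\thetabf(k)=\thetabf_S$ if $\gamma_S(k)\leq\gamma_T(k)$, and $\hat\thetabf(k)=\hat\thetabf_T(k)$ otherwise. Arms are scored by
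\[
\mathrm{UCB}_k(a)=\x_a^T\hat\thetabf(k)+\gamma(k)\norm{\x_a}_{\A^{-1}(k)},\qquad \gamma(k)=\min\big(\gamma_S(k),\gamma_T(k)\big).
\]
Two time indexings occur in \cite{bilaj}, and we treat both.
\begin{itemize}
\item \emph{Implicit indexing}, used in its problem formulation and its proof: $a_k$ maximizes $\mathrm{UCB}_k$. Since $\mathrm{UCB}_k$ depends on round $k$, this is a condition on the run, and our result applies to every run that satisfies it.
\item \emph{Causal indexing}, used in its pseudocode: $a_k$ maximizes $\mathrm{UCB}_{k-1}$. This is the rule that a player can execute.
\end{itemize}

\subsection{Analysis}
The threshold of \cite{bilaj} is
\[
\kappa=\left\lfloor2\left[d\left(\frac1{U^2}-\lambda\right)+\lambda\left(\frac2{U^2}-\frac12\right)\right]\right\rfloor
=\left\lfloor\frac{2d+4\lambda}{U^2}-2d\lambda-\lambda\right\rfloor .
\]
As it counts rounds, a negative value is read as $0$, and $\kappa=\infty$ if $U=0$. Proofs are deferred to the appendices.

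\begin{theorem}\label{thm:main}
Let $\lambda>0$ be arbitrary under implicit indexing, or let $\lambda\geq4/9$ under causal indexing. Let $\delta\leq\exp(-2\lambda)$. With probability at least $1-\delta$, for every $n\geq1$ and with $m=\min(\kappa,n)$,
\[
R(n)\;\overset{\mathrm{(a)}}{\leq}\;\tfrac34\min\big(R_S(n),R_T(n)\big)
\;\overset{\mathrm{(b)}}{\leq}\;R_S(m)+R_T(n)-R_T(m)
\;\overset{\mathrm{(c)}}{\leq}\;R_T(n).
\]
In particular,
\begin{equation}\label{eq:original}
R(n)\leq U\sqrt{8md\log\Big(1+\frac m{d\lambda}\Big)(\lambda+m)}+R_T(n)-R_T(m)\leq R_T(n).
\end{equation}
\end{theorem}

Display \eqref{eq:original} is Theorem~1 of \cite{bilaj}. Its shape suggests charging $R_S(m)$ to the first $m$ rounds and $R_T(n)-R_T(m)$ to the others, and the original proof does so. The second charge needs a further argument, because upper bounds on two partial sums do not bound their difference. Inequality (b) makes this step unnecessary. It holds for every $m$ between $0$ and $n$, so the value of $\kappa$ matters only in (c).

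The causal range includes the value $\lambda=1$ used in the synthetic experiments of \cite{bilaj}. The original statement puts no lower bound on $\lambda$. The next result, which is not needed for Theorem~\ref{thm:main}, shows that under causal indexing one is required.

\begin{theorem}\label{thm:small}
Consider causal indexing with $\delta\leq\exp(-2\lambda)$.
\begin{enumerate}
\item[(i)] For every $\lambda\leq1/400$ there is an instance with $d=2$ and two arms on which \eqref{eq:original} fails at $n=2$ with probability one.
\item[(ii)] For every $\lambda<4/9$, the conclusions of Theorem~\ref{thm:main} hold with $R(n)$ replaced by $\frac32\sqrt\lambda\,R(n)$.
\end{enumerate}
\end{theorem}

In the instance of (i), the regret exceeds the first bound in \eqref{eq:original} by a factor of order $(\lambda\log(1/\lambda))^{-1/2}$. The correction in (ii) is therefore optimal up to a logarithmic factor.

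\section{Weighted Linear Bandits with Multiple Sources}\label{sec:multi}
Suppose that $M$ sources $\thetabf_{S,j}$ of norm at most $1$ are available, with radii $U_j\sqrt{\lambda+k}$, where $U_j=\norm{\thetabf_{S,j}-\thetabf^*}$. The hard update now follows one model of smallest radius among the sources and the target.

\begin{theorem}\label{thm:multi}
Theorem~\ref{thm:main} holds for $M$ sources, with $U$ replaced by $\min_jU_j$.
\end{theorem}

This implies the first inequality of \cite[Theorem~3]{bilaj}, which has the larger term $\sqrt2\,R_S(\kappa)$ in place of $R_S(m)$.

\section{Discussion and Outlook}
The regret bound of the hard update can be proved without following which model is active in which round, and the resulting bound (a) is at least as tight as the original one. As in the analysis of \cite{bilaj}, the source radius is assumed to be valid, so the plug-in estimate of $U$ used in its implementation is not covered. Under causal indexing, we have not decided whether \eqref{eq:original} holds without correction for $1/400<\lambda<4/9$.

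\appendix
\section{Proof of Theorem 1}\label{app:main}
We use Ville's inequality \cite{ville}: a nonnegative supermartingale $(W_k)_{k\geq0}$ with constant $W_0>0$ satisfies $\mathbb P(\exists k:W_k>W_0/\delta)\leq\delta$. We also use
\begin{equation}\label{eq:log}
\log(1+u)\geq\frac{2u}{2+u}\qquad(u\geq0),
\end{equation}
which holds because both sides vanish at $0$ and their derivatives satisfy $\frac1{1+u}\geq\frac4{(2+u)^2}$. Put $\ell_k=\log\frac{\det\A(k)}{\det\A(k-1)}$. Since $\operatorname{tr}\A(n)\leq d\lambda+n$, the AM--GM inequality for the eigenvalues gives
\begin{equation}\label{eq:det}
\sum_{k=1}^n\ell_k=\log\frac{\det\A(n)}{\lambda^d}\leq L(n).
\end{equation}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, $\norm{\hat\thetabf(k)-\thetabf^*}_{\A(k)}\leq\gamma(k)$ for all $k\geq0$.
\end{lemma}

\begin{proof}
The source is always within its radius, because $\A(k)\preceq(\lambda+k)\I$. For the target, set
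\[
\bvec_k=\A(k)\big(\hat\thetabf_T(k)-\thetabf^*\big)=\sum_{i=1}^k\epsilon_i\x_i-\lambda\thetabf^*
\]
and consider the Gaussian integral
\[
W_k=\int_{\Rset^d}\exp\Big(\vvec^T\bvec_k-\tfrac12\norm{\vvec}^2_{\A(k)}\Big)\frac{\mathrm d\vvec}{(2\pi)^{d/2}}
=\frac{\exp\big(\frac12\norm{\hat\thetabf_T(k)-\thetabf^*}^2_{\A(k)}\big)}{\sqrt{\det\A(k)}}.
\]
Round $k$ multiplies the integrand by $\exp\big(\epsilon_k\vvec^T\x_k-\frac12(\vvec^T\x_k)^2\big)$, whose conditional mean is at most $1$ by \eqref{eq:noise}. By Tonelli's theorem $(W_k)$ is a supermartingale, and $W_0\leq\lambda^{-d/2}e^{\lambda/2}$. Ville's inequality and \eqref{eq:det} show that, with probability at least $1-\delta$, for all $k$,
\[
\norm{\hat\thetabf_T(k)-\thetabf^*}^2_{\A(k)}\leq\lambda+\log\frac{\det\A(k)}{\lambda^d}+\log\frac1{\delta^2}\leq\gamma_T(k)^2 .
\]
On this event both models are within their radii, hence so is the selected one.\qed
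\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\textbf{(a)} We work on the event of Lemma~\ref{lem:conf}. After squaring, the claim is $R(n)^2\leq\frac92\,n\gamma(n)^2L(n)$. By the lemma and the Cauchy--Schwarz inequality, every arm satisfies $0\leq\mathrm{UCB}_j(a)-\x_a^T\thetabf^*\leq2\gamma(j)\norm{\x_a}_{\A^{-1}(j)}$. So if $a_k$ maximizes $\mathrm{UCB}_j$, then
\begin{equation}\label{eq:opt}
\rho_k\leq\mathrm{UCB}_j(a_k)-\x_k^T\thetabf^*\leq2\gamma(j)\,w_k,\qquad w_k:=\norm{\x_k}_{\A^{-1}(j)}.
\end{equation}
The identity $\det(\A\pm\x\x^T)=(1\pm\norm{\x}_{\A^{-1}}^2)\det\A$ relates $w_k$ to $\ell_k$.

\emph{Implicit indexing} ($j=k$). Here $w_k^2=1-e^{-\ell_k}\leq\ell_k$. Hence $R(n)^2\leq n\sum_{k\leq n}\rho_k^2\leq4n\gamma(n)^2L(n)$ by \eqref{eq:opt} and \eqref{eq:det}.

\emph{Causal indexing} ($j=k-1$). Here $\ell_k=\log(1+w_k^2)$. Put $q_k=8\gamma(k-1)^2+\rho_k^2$. By \eqref{eq:opt} we have $(2+w_k^2)\rho_k^2\leq q_kw_k^2$, so $\rho_k^2\leq\frac12q_k\ell_k$ by \eqref{eq:log}. The Cauchy--Schwarz inequality and \eqref{eq:det} give
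\begin{equation}\label{eq:cs}
R(n)^2\leq\tfrac12\,n\,\bar q\,L(n),\qquad \bar q:=\frac1n\sum_{k=1}^nq_k .
\end{equation}
We bound $\bar q$ once for each model. For the target we use $\rho_k\leq2$. For the source we use $\rho_k^2\leq4\gamma_S(k-1)^2/\lambda$, which follows from \eqref{eq:opt} and $w_k^2\leq1/\lambda$. This yields
\begin{align}
\bar q&\leq8\gamma_T(n)^2+4,\label{eq:qT}\\
\bar q&\leq\Big(8+\frac4\lambda\Big)U^2\Big(\lambda+\frac{n-1}2\Big)\leq U^2\Big(8\lambda+\Big(4+\frac2\lambda\Big)n\Big).\label{eq:qS}
\end{align}
The assumptions on $\delta$ and $\lambda$ give $\gamma_T(n)^2\geq9\lambda\geq4$ and $4+2/\lambda\leq9$. Thus $\bar q\leq9\gamma_T(n)^2$ and $\bar q\leq9\gamma_S(n)^2$, and \eqref{eq:cs} proves the claim.

\medskip\noindent\textbf{(b)} Let $t=B(m)/B(n)\in[0,1]$. Since $t^2\leq\frac mn\leq\frac{\lambda+m}{\lambda+n}$, we have $\gamma_S(m)\geq t\gamma_S(n)$. Together with $\gamma_T(m)\leq\gamma_T(n)$, this gives
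\[
R_S(m)+R_T(n)-R_T(m)\geq t^2R_S(n)+(1-t)R_T(n).
\]
The two coefficients are nonnegative and sum to $(t-\frac12)^2+\frac34\geq\frac34$.

\medskip\noindent\textbf{(c)} For $m=0$ this is an equality. Otherwise it suffices to show $\gamma_S(m)\leq\gamma_T(m)$. The inequalities $m\leq\kappa$ and $U\leq2$ give, respectively,
\[
\gamma_S(m)^2-4\lambda\leq2d-2d\lambda U^2,\qquad\quad\gamma_S(m)^2-4\lambda\leq mU^2 .
\]
Adding $m$ times the first to $2d\lambda$ times the second cancels $U^2$ on the right. By \eqref{eq:log} with $u=m/(d\lambda)$ and the assumption on $\delta$, we conclude that
\[
\gamma_S(m)^2\leq\frac{2dm}{m+2d\lambda}+4\lambda\leq L(m)+\log\frac1{\delta^2}\leq\gamma_T(m)^2 .
\]
\qed
\end{proof}

\begin{remark}\label{rem:variants}
The theorem is insensitive to two variations in the definitions.

First, the decision rule enters only through the bound $\rho_k\leq2\gamma(j)w_k$. This bound remains true if the player uses smaller radii that are still valid, such as $\norm{\thetabf_S-\thetabf^*}_{\A(k)}$ for the source, or $\gamma_T(k)$ with $\log(\det\A(k)/\lambda^d)$ in place of $L(k)$ for the target.

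Second, for $\lambda\geq1$ the classic bound is also quoted as $R_T'(k)=c\,\gamma_T(k)\sqrt{kd\log(\lambda+k/d)}$ with $c\geq\sqrt8$; in \cite{abbasi}, $c=4$. With $h=d\log\lambda\geq0$, the difference
\[
\sqrt{k(L(k)+h)}-\sqrt{kL(k)}=\frac{h}{\sqrt{(L(k)+h)/k}+\sqrt{L(k)/k}}
\]
is nondecreasing, because $L(k)/k$ decreases. So $R_T'-R_T$ is nonnegative and nondecreasing, and \eqref{eq:original} implies the same statement for $R_T'$.
\end{remark}

\section{Proof of Theorem 2}
\begin{proof}
(i) Take the standard basis vectors $\evec_1,\evec_2$ as arms, $\thetabf^*=\evec_1$, and $\thetabf_S=(1-U)\evec_1$ with $U=\sqrt\lambda$. The source is selected in the first two rounds, since $\gamma_S(1)\leq3\sqrt\lambda\leq\gamma_T(0)$, so the noise plays no role. The values of $\mathrm{UCB}_0$ on the two arms are $1$ and $\sqrt\lambda$, and $\evec_1$ is pulled. Then $\A(1)=\operatorname{diag}(1+\lambda,\lambda)$, the values of $\mathrm{UCB}_1$ are $1$ and $\sqrt{1+\lambda}$, and $\evec_2$ is pulled. Hence $R(2)=1$.

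On the other hand $\kappa\geq2$, so the middle term of \eqref{eq:original} is $R_S(2)$, and
\[
R_S(2)^2=32\lambda(2+\lambda)\log(1+1/\lambda).
\]
This expression increases with $\lambda$. At $\lambda=1/400$ it is below $0.97$, because $\log401<6$.

(ii) The condition $\lambda\geq4/9$ was used only after \eqref{eq:qS}. For $\lambda<4/9$, both $8+\frac4{9\lambda}$ and $4+\frac2\lambda$ are at most $\frac4\lambda$. Since $\gamma_T(n)^2\geq9\lambda$, inequalities \eqref{eq:qT} and \eqref{eq:qS} give $\bar q\leq\frac4\lambda\gamma(n)^2$. By \eqref{eq:cs}, $R(n)\leq\frac1{2\sqrt\lambda}\min(R_S(n),R_T(n))$, which is (a) for $\frac32\sqrt\lambda\,R(n)$. Parts (b) and (c) hold for every $\lambda>0$.\qed
\end{proof}

\section{Proof of Theorem 3}
\begin{proof}
Every source is within its radius deterministically, and the smallest source radius is $(\min_jU_j)\sqrt{\lambda+k}$. So Lemma~\ref{lem:conf} holds with $U=\min_jU_j$, and the proof of Theorem~\ref{thm:main} applies unchanged.\qed
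\end{proof}

\end{document}
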